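\documentclass[11pt,reqno]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}

\title[The sharp approximation rate of semidiscrete entropic maps]{A short proof of the sharp approximation rate of semidiscrete entropic maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The entropic map is a smooth substitute for the Brenier map, indexed by a regularization parameter $\varepsilon$. Sadhu, Goldfeld, and Kato proved that, in semidiscrete optimal transport, its bias against $\alpha$-H\"older test functions is $O(\varepsilon^{1+\alpha}+\varepsilon^2\log^3(1/\varepsilon))$. This note gives a short, elementary proof of their theorem. It uses one estimate along rays and one rearrangement of a finite sum, and it needs neither the facial structure of the Laguerre cells nor a convergence rate for the dual potentials. The resulting bound is $O(\varepsilon^{1+\alpha})$ for every $\alpha\in(0,1]$. In particular, the logarithmic factor can be dropped for Lipschitz test functions, which answers a question of those authors. The input density need only be $\alpha$-H\"older and is allowed to vanish.
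\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
Let $P$ and $Q$ be probability measures on $\R^d$ with finite second moments, and let $\Pi(P,Q)$ be the set of their couplings. For $\varepsilon\ge0$, consider the problem
\begin{equation}
\inf_{\pi\in\Pi(P,Q)}\int\frac12\|x-y\|^2\,d\pi(x,y)+\varepsilon D_{\mathsf{KL}}(\pi\|P\otimes Q),
\label{eq: EOT}
\end{equation}
where $D_{\mathsf{KL}}$ is the Kullback--Leibler divergence and the last term is absent when $\varepsilon=0$. If $P$ is absolutely continuous, the solution for $\varepsilon=0$ is concentrated on the graph of a map $T^0$, the \emph{Brenier map} \cite{Bre91}. Taking $\varepsilon>0$ makes the problem accessible to Sinkhorn's algorithm \cite{Cut13}. The solution $\pi^\varepsilon$ then defines the \emph{entropic map} $T^\varepsilon(x)=\E_{(X,Y)\sim\pi^\varepsilon}[Y\mid X=x]$ of \cite{PNW21}, and one would like to know how far it is from $T^0$.

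We work in the semidiscrete setting, in which $Q$ has finite support. Here $T^0$ is constant on each of finitely many convex sets, called Laguerre cells, and $T^\varepsilon$ smooths out its jumps. The $L^2(P)$ error is in general of order $\sqrt\varepsilon$ \cite{PDNW23}. Sadhu, Goldfeld, and Kato \cite[Theorem 1]{SGK25} discovered that the weak error is far smaller. When $P$ has a positive Lipschitz density on a compact convex set, they proved that
\begin{equation}
|\langle\varphi,T^\varepsilon-T^0\rangle_{L^2(P)}|\lesssim\|\varphi\|_\infty\,\varepsilon^2\log^3(1/\varepsilon)+\|\varphi\|_{\calC^\alpha}\,\varepsilon^{1+\alpha},\quad\varepsilon\in(0,1),
\label{eq: SGK}
\end{equation}
for every $\alpha$-H\"older vector field $\varphi$, where $\alpha\in(0,1]$. They left open whether the logarithmic factor is needed when $\alpha=1$ \cite[Remark 2]{SGK25}.

The purpose of this note is to give a simpler proof of \eqref{eq: SGK}. The proof also shows that the first term on the right can be deleted. It passes from $T^0$ to $T^\varepsilon$ in two stages. First, we replace the indicators of the cells by softmax weights, keeping the unregularized dual vector. The errors made on the different cells sum to zero, so it is enough to bound each of them \emph{from above}. For an upper bound one may keep a single competing cell along each ray, and what remains is a one-dimensional integral. Second, we move the dual vector to its entropic value. A sorting argument shows that this changes the weights, in $L^1(P)$, by at most a constant times the change in their total masses. The latter change is already controlled by the first stage, so the distance between the two dual vectors never has to be estimated.

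\subsection{Literature review}
For the semidiscrete problem, \cite{ANWS22} expanded the entropic cost to order $\varepsilon^2$ and showed that the dual vector converges at rate $o(\varepsilon)$. For positive $\alpha$-H\"older densities, \cite{Del22} improved this rate to $O(\varepsilon^{1+\alpha'})$ for all $\alpha'<\alpha$, by studying a differential equation in $\varepsilon$. The difference between softmax masses and cell masses at a common dual vector is estimated in \cite{GGVW25}, through a decomposition of the domain like that of \cite{Del22}. Bounds on the $L^2(P)$ error of the entropic map appear in \cite{PDNW23,DNWP24}; see \cite{KW26} for recent results on Lipschitz Brenier maps. The only earlier proof of \eqref{eq: SGK} that we know of is the original one, which builds on \cite{ANWS22,Del22}.

Several ingredients of our argument have precedents. The cancellation between the two sides of a cell boundary is also the source of the fast rates in \cite{ANWS22,Del22,SGK25}. Polar coordinates are used to differentiate cell masses in \cite{CL25}, where the barycenter of the cell is suggested as an origin. Lemma~\ref{lem: masses} below is a softmax analogue of a theorem of Bansil and Kitagawa \cite[Theorem 1.3]{BK22}, which bounds the symmetric differences of unregularized cells by the change in their masses. Their proof likewise orders the cells and takes partial sums. The sign of our partial sums is an instance of the classical fact that the likelihood ratio order implies the stochastic order \cite[Section 1.C]{SS07}. None of these results is assumed in the proof.

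\subsection{Organization}
Section~\ref{sec: background} recalls the standard formulas for the two maps. The theorem and its consequences are stated in Section~\ref{sec: main} and proved in Section~\ref{sec: proofs}.

\subsection{Notation}
The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\langle\varphi,T\rangle_{L^2(P)}=\int\langle\varphi,T\rangle\,dP$. We write $[N]=\{1,\dots,N\}$, and $\ind_A$ for the indicator of a set $A$. For a scalar or vector valued function $f$, set
\[
\|f\|_{\calC^\alpha}\coloneqq\|f\|_\infty+\sup_{x\ne x'}\frac{\|f(x)-f(x')\|}{\|x-x'\|^\alpha},
\]
where both suprema are over the domain of $f$. Recall that $\|fg\|_{\calC^\alpha}\le\|f\|_{\calC^\alpha}\|g\|_{\calC^\alpha}$.

\section{Background}
\label{sec: background}

From now on, $P$ is absolutely continuous and concentrated on a compact convex set $\calX\subset\R^d$, and $Q$ gives masses $q_1,\dots,q_N>0$ to the distinct points of $\calY=\{y_1,\dots,y_N\}$. We take $N\ge2$, since otherwise $T^\varepsilon=T^0$. The textbook formulas \eqref{eq: T0} and \eqref{eq: Teps} below are all that the proof uses from transport theory.

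\subsection{Optimal transport}
For $\varepsilon=0$, the semidual of \eqref{eq: EOT} amounts to minimizing
\[
z\mapsto\int\max_{i\in[N]}(\langle x,y_i\rangle-z_i)\,dP(x)+\sum_{i=1}^Nq_iz_i
\]
over $\R^N$. Fix any minimizer $z^0$, and define
\[
\Delta_{ij}(x)\coloneqq\langle x,y_i-y_j\rangle-z_i^0+z_j^0,\qquad C_i\coloneqq\{x\in\calX:\Delta_{ij}(x)\ge0\text{ for all }j\ne i\}.
\]
The \emph{Laguerre cells} $C_i$ are compact and convex. They cover $\calX$, and any two of them meet within a hyperplane. Optimality of $z^0$ gives
\begin{equation}
T^0=\sum_{i=1}^Ny_i\ind_{C_i}\quad P\text{-a.e.},\qquad P(C_i)=q_i,\quad i\in[N];
\label{eq: T0}
\end{equation}
see, e.g., \cite{San15} or \cite[Section 2.1]{Del22}.

\subsection{Entropic optimal transport}
For $\varepsilon>0$, the maximum in the semidual objective is replaced by $\varepsilon\log\sum_ie^{(\langle x,y_i\rangle-z_i)/\varepsilon}$. The new objective again has a minimizer, which we denote by $z^\varepsilon$. In terms of the \emph{softmax weights}
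\[
p_i(x,z)\coloneqq\frac{e^{(\langle x,y_i\rangle-z_i)/\varepsilon}}{\sum_{j=1}^Ne^{(\langle x,y_j\rangle-z_j)/\varepsilon}},\quad x\in\calX,\ z\in\R^N,
\]
the conditional probability of $Y=y_i$ given $X=x$ under $\pi^\varepsilon$ is $p_i(x,z^\varepsilon)$; see, e.g., \cite{Nut21} or \cite[Section 2.1]{Del22}. Therefore
\begin{equation}
T^\varepsilon=\sum_{i=1}^Ny_i\,p_i(\cdot,z^\varepsilon),\qquad\int p_i(\cdot,z^\varepsilon)\,dP=q_i,\quad i\in[N].
\label{eq: Teps}
\end{equation}

\section{Main results}
\label{sec: main}

Fix $\alpha\in(0,1]$. Our hypotheses are as follows.

\begin{assumption}[Marginals]
\label{asp}
(i) The measure $P$ is concentrated on a compact convex set $\calX\subset\R^d$, on which it has an $\alpha$-H\"older Lebesgue density $\rho$. (ii) The masses of $Q$ satisfy $q_i\ge c_0>0$ for all $i\in[N]$.
\end{assumption}

\begin{theorem}[Sharp rate for H\"older test functions]
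\label{thm: main}
Suppose that Assumption~\ref{asp} holds. Then every $\alpha$-H\"older $\varphi:\calX\to\R^d$ satisfies
\[
|\langle\varphi,T^\varepsilon-T^0\rangle_{L^2(P)}|\le K\|\varphi\|_{\calC^\alpha}\,\varepsilon^{1+\alpha},\quad\forall\varepsilon>0,
\]
with a constant $K$ that depends only on $\alpha,\calX,\rho,\calY$, and $c_0$.
\end{theorem}

In \cite{SGK25}, the density is required to be Lipschitz and strictly positive on $\calX$. A Lipschitz function on a bounded set is $\alpha$-H\"older, so Theorem~\ref{thm: main} contains \eqref{eq: SGK}, with a constant depending on the same quantities.

\begin{remark}[Sharpness]
The example in \cite[Remark 3]{SGK25} shows that the exponent is optimal for every $\alpha\in(0,1]$. Let $P$ be uniform on $[-1,1]$ and $Q$ uniform on $\{-1,1\}$, so that $T^0(x)=\sign(x)$ and $T^\varepsilon(x)=\tanh(x/\varepsilon)$. For $\varphi(x)=\sign(x)|x|^\alpha$,
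\[
\langle\varphi,T^0-T^\varepsilon\rangle_{L^2(P)}=\varepsilon^{1+\alpha}\int_0^{1/\varepsilon}t^\alpha(1-\tanh t)\,dt,
\]
and the integral has a positive limit as $\varepsilon\downarrow0$.
\end{remark}

For a bounded measurable $T:\calX\to\R^d$, let $\|T\|_{(\calC^\alpha)^*}$ be the supremum of $\langle\varphi,T\rangle_{L^2(P)}$ over $\|\varphi\|_{\calC^\alpha}\le1$. In this notation the theorem reads as follows.

\begin{corollary}[Rate in the dual H\"older norm]
\label{cor: dual}
If Assumption~\ref{asp} holds, then $\|T^\varepsilon-T^0\|_{(\calC^\alpha)^*}\le K\varepsilon^{1+\alpha}$ for all $\varepsilon>0$.
\end{corollary}

The statistical application in \cite{SGK25} improves accordingly. Let $\hat T_n^0$ and $\hat T_n^\varepsilon$ be the maps obtained when $Q$ is replaced by the empirical measure of $n$ independent draws from it. Suppose that $\rho$ is Lipschitz and strictly positive on $\calX$. Suppose also that $\calX$ is a polytope, or that $\partial\calX$ meets every hyperplane in a set of zero $(d-1)$-dimensional Hausdorff measure. Then there is a centered Gaussian element $\mathbb G$ of $(\calC^\alpha)^*$ such that
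\begin{equation}
\sqrt n\,(\hat T_n^0-T^0)\stackrel{d}{\to}\mathbb G\quad\text{in }(\calC^\alpha)^*.
\label{eq: clt}
\end{equation}
This is \cite[Theorem 4]{SGK24}, whose hypotheses are checked in \cite[Section 4.3]{SGK25}.

\begin{corollary}[Central limit theorem]
\label{cor: clt}
Suppose that Assumption~\ref{asp} and \eqref{eq: clt} hold. If $\varepsilon_n=o\big(n^{-\frac1{2(1+\alpha)}}\big)$, then $\sqrt n\,(\hat T_n^{\varepsilon_n}-T^0)\stackrel{d}{\to}\mathbb G$ in $(\calC^\alpha)^*$.
\end{corollary}

For $\alpha=1$, the condition is $\varepsilon_n=o(n^{-1/4})$, in place of $\varepsilon_n=o(n^{-1/4}/\log^{3/2}n)$ in \cite[Corollary 2]{SGK25}.

\section{Proofs}
\label{sec: proofs}

\subsection{Preliminaries}
Set $D=\diam\calX$ and $\delta=\min_{i\ne j}\|y_i-y_j\|$. We write $A\lesssim B$ if $A\le cB$ for a constant $c>0$ determined by $\alpha,\calX,\rho,\calY$, and $c_0$; the quantity $A$ may be negative. For $f:\calX\to\R$, define
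\[
E_i(f)\coloneqq\int_\calX f(x)\big(p_i(x,z^0)-\ind_{C_i}(x)\big)\,dx.
\]
Note that the softmax weight is evaluated at the unregularized dual vector.

\begin{lemma}
\label{lem: rays}
Under Assumption~\ref{asp}, $|E_i(f)|\lesssim\|f\|_{\calC^\alpha}\,\varepsilon^{1+\alpha}$ for every $\alpha$-H\"older $f:\calX\to\R$, every $i\in[N]$, and every $\varepsilon>0$.
\end{lemma}

\begin{proof}
By taking positive and negative parts and rescaling, we may assume that $f\ge0$ and $\|f\|_{\calC^\alpha}\le1$. The weights and the indicators both sum to one a.e.\ on $\calX$, so
\begin{equation}
-E_i(f)=\sum_{j\ne i}E_j(f).
\label{eq: zero sum}
\end{equation}
It therefore suffices to prove the upper bound $E_i(f)\lesssim\varepsilon^{1+\alpha}$ for each $i$.

\medskip
\textbf{Step 1}. We choose an origin. Let $a=q_i^{-1}\int_{C_i}x\,dP(x)$, which lies in $C_i$ by convexity, and let $b=c_0\delta/(4\|\rho\|_\infty D^{d-1})$. For $j\ne i$, the slab $\{0\le\Delta_{ij}\le2b\}$ has width at most $2b/\delta$, so its $P$-measure is at most $\|\rho\|_\infty D^{d-1}\cdot2b/\delta=c_0/2\le q_i/2$. Thus the affine function $\Delta_{ij}$, which is nonnegative on $C_i$, exceeds $2b$ on at least half of the mass of $C_i$. Hence
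\begin{equation}
\Delta_{ij}(a)=\frac1{q_i}\int_{C_i}\Delta_{ij}\,dP\ge b,\quad j\ne i.
\label{eq: origin}
\end{equation}

\medskip
\textbf{Step 2}. We integrate along rays from $a$. Fix a unit vector $\theta$. By convexity, there are $0\le R\le S\le D$ such that, for $r\ge0$, the point $a+r\theta$ lies in $C_i$ exactly when $r\le R$, and in $\calX$ exactly when $r\le S$. In polar coordinates, $E_i(f)$ is the integral over the unit sphere (a two-term sum if $d=1$) of
\[
I(\theta)\coloneqq\int_0^Sg(r)\big(p_i(a+r\theta,z^0)-\ind_{[0,R]}(r)\big)\,dr,\qquad g(r)\coloneqq r^{d-1}f(a+r\theta)\ge0.
\]
So it is enough to show that $I(\theta)\lesssim\varepsilon^{1+\alpha}$.

If $R=S$, then $I(\theta)\le0$ because $p_i\le1$. If $R<S$, the ray leaves $C_i$ while still in $\calX$, so $\Delta_{ij}(a+R\theta)=0$ for some $j\ne i$. By \eqref{eq: origin} we have $R>0$, and since $\Delta_{ij}$ is affine,
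\[
\frac{\Delta_{ij}(a+r\theta)}\varepsilon=\frac{R-r}h,\qquad\text{where }h\coloneqq\frac{\varepsilon R}{\Delta_{ij}(a)}\le\frac{\varepsilon R}b.
\]
Keeping only the terms $i$ and $j$ in the denominator of $p_i$ gives
\[
p_i(a+r\theta,z^0)-\ind_{[0,R]}(r)\le\frac1{1+e^{(r-R)/h}}-\ind_{[0,R]}(r).
\]
At $r=R\pm s\in[0,S]$ with $s>0$, the right-hand side equals $\pm(1+e^{s/h})^{-1}$. Extend $g$ by the constant $g(S)$ on $(S,\infty)$ and by zero on $(-\infty,0)$. Since $g\ge0$, we obtain
\[
I(\theta)\le\int_0^\infty\frac{g(R+s)-g(R-s)}{1+e^{s/h}}\,ds.
\]
The $\calC^\alpha$ norm of $g$ on $[0,\infty)$ is $\lesssim1$, because $\|f\|_{\calC^\alpha}\le1$ and $S\le D$. The numerator is therefore $\lesssim s^\alpha\le D^\alpha(s/R)^\alpha$ for $s\le R$, and $\lesssim1\le(s/R)^\alpha$ for $s>R$. Consequently,
\[
I(\theta)\lesssim\int_0^\infty\Big(\frac sR\Big)^\alpha e^{-s/h}\,ds=\Gamma(1+\alpha)\,R\Big(\frac hR\Big)^{1+\alpha}\le\Gamma(1+\alpha)\,D\Big(\frac\varepsilon b\Big)^{1+\alpha}.\qedhere
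\]
\end{proof}

The second lemma controls the softmax weights by their masses. It involves no geometry.

\begin{lemma}
\label{lem: masses}
Let $\varepsilon>0$ and $z,z'\in\R^N$, and write $p_i=p_i(\cdot,z)$ and $p_i'=p_i(\cdot,z')$. Then
\[
\max_{k\in[N]}\int|p_k'-p_k|\,dP\le2\sum_{i=1}^N\left|\int(p_i'-p_i)\,dP\right|.
\]
\end{lemma}

\begin{proof}
Put $\lambda_i=e^{(z_i-z_i')/\varepsilon}$ and $W=\sum_j\lambda_jp_j$, so that $p_i'=\lambda_ip_i/W$. The $\lambda_i$ do not depend on $x$, and we relabel the indices so that $\lambda_1\ge\dots\ge\lambda_N$. Since $\sum_jp_j=1$, we have, for $0\le k\le N$,
\[
F_k\coloneqq\sum_{i\le k}(p_i'-p_i)=\frac1W\sum_{i\le k}\sum_{j=1}^N(\lambda_i-\lambda_j)p_ip_j=\frac1W\sum_{i\le k}\sum_{j>k}(\lambda_i-\lambda_j)p_ip_j\ge0,
\]
where the terms with $j\le k$ cancel by antisymmetry. Hence $|p_k'-p_k|=|F_k-F_{k-1}|\le F_k+F_{k-1}$ for $k\in[N]$, and integrating against $P$ gives the claim.
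\end{proof}

\subsection{Proof of Theorem~\ref{thm: main}}
By \eqref{eq: T0} and \eqref{eq: Teps},
\[
\langle\varphi,T^\varepsilon-T^0\rangle_{L^2(P)}=\sum_{i=1}^NE_i\big(\langle y_i,\varphi\rangle\rho\big)+\sum_{i=1}^N\int\langle y_i,\varphi\rangle\big(p_i(\cdot,z^\varepsilon)-p_i(\cdot,z^0)\big)\,dP.
\]
By Lemma~\ref{lem: rays}, the absolute value of the first sum is $\lesssim\|\varphi\|_{\calC^\alpha}\varepsilon^{1+\alpha}$. For the second sum, the marginal constraints $\int p_j(\cdot,z^\varepsilon)\,dP=q_j=P(C_j)$ give
\[
\int\big(p_j(\cdot,z^\varepsilon)-p_j(\cdot,z^0)\big)\,dP=-E_j(\rho),\quad j\in[N].
\]
Lemma~\ref{lem: masses}, followed by Lemma~\ref{lem: rays} with $f=\rho$, now yields
\[
\int\big|p_i(\cdot,z^\varepsilon)-p_i(\cdot,z^0)\big|\,dP\le2\sum_{j=1}^N|E_j(\rho)|\lesssim\varepsilon^{1+\alpha},\quad i\in[N].
\]
So the absolute value of the second sum is $\lesssim\|\varphi\|_\infty\varepsilon^{1+\alpha}$, and the theorem follows. \qed

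\begin{remark}[Comparison with \cite{SGK25}]
The original proof also has two parts. The first applies the coarea formula to each pair of cells. This requires an estimate of the interaction among three cells and an estimate of how a facet changes when it is translated \cite[Lemmas 1 and 2]{SGK25}, each with a separate argument for collinear points of $\calY$. Lemma~\ref{lem: rays} avoids both. A third cell or the boundary of $\calX$ can only decrease $I(\theta)$, so neither matters for the upper bound, and \eqref{eq: zero sum} supplies the lower bound. For the same reason, our constant does not involve the angles formed by the points of $\calY$.

The second part of the original proof shows that $\|z^\varepsilon-z^0\|=O(\varepsilon^2\log^3(1/\varepsilon))$ for normalized dual vectors. It differentiates $z^\varepsilon$ in $\varepsilon$ and imports two estimates from \cite{Del22}: the strong convexity bound of Theorem 3.2 there, which rests on the Pr\'ekopa--Leindler inequality, and a bound from the proof of Theorem 3.3. Lemma~\ref{lem: masses} replaces this part entirely. It gives no information on $z^\varepsilon-z^0$, and it needs no lower bound on $\rho$.
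\end{remark}

\subsection{Proof of Corollary~\ref{cor: clt}}
We argue as in \cite{SGK25}. By the law of large numbers, the event that every empirical mass is at least $c_0/2$ has probability tending to one. On this event, Corollary~\ref{cor: dual} applies with $c_0/2$ in place of $c_0$ and gives $\sqrt n\,\|\hat T_n^{\varepsilon_n}-\hat T_n^0\|_{(\calC^\alpha)^*}\lesssim\sqrt n\,\varepsilon_n^{1+\alpha}\to0$. The conclusion follows from \eqref{eq: clt} and Slutsky's lemma. \qed

\end{document}
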